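\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}_{\ge 0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPP}{\mathrm{OPP}}

\title{Tight Price of Agnosticism for Crowdsourcing\\ with Symmetric Lattice-Submodular Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crowdsourcing requester can post one quality-based price schedule for all workers, or a separate schedule for each. Shin, Choi, Yi and Ok compared the two for additive utility. They bounded the extra budget that common pricing needs by a factor that depends on the workers' distributions. We find the distribution-free trade-off between budget and utility, for a wider class of utilities.

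Suppose that worker profiles are independent and that the utility is a monotone, symmetric, lattice-submodular function of the qualities. For every $\gamma\ge1$, some common pricing with budget $\gamma B$ earns, in every arrival order, a fraction $\gamma/\big(\gamma+1+O(\sqrt{\ln(2k)/k})\big)$ of the offline optimum with budget $B$. Here $k$ measures the size of the market, and $k=\lfloor\gamma\rfloor$ is always allowed. The pricing randomizes the participation of exactly indifferent workers. This is unnecessary when costs are atomless given quality, and it cannot be dropped in general. The limit $\gamma/(\gamma+1)$ is optimal, and so is the order of the error term at $k=\lfloor\gamma\rfloor$. For additive utility, a capped linear bonus with no randomization earns a fraction $(1-1/k)\gamma/(\gamma+1)$.
\end{abstract}

\section{Introduction}

On a microtask platform, a requester with a fixed budget announces how work will be paid, and each arriving worker decides whether to take part. The payment may include a bonus that grows with the quality of the work. With prior information on individual workers, the requester could announce a different rule to each of them. This is \emph{personalized pricing}. Platforms often permit only \emph{common pricing}, in which everyone faces the same rule.

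Shin, Choi, Yi and Ok~\cite{shin} call the loss from this restriction the \emph{Price of Agnosticism} (PoA). A common pricing is $(\delta,\gamma)$-approximate if, with $\gamma$ times the budget, it earns a fraction $\delta$ of the best personalized utility. Their main theorem states a $(1-O(e^{-n^{1/6}}),O(1))$-approximation for $n$ workers, assuming additive utility, bounded quality-to-cost ratios and a budget linear in $n$. The budget factor $O(1)$ is a parameter of the distributions and can be arbitrarily large. The theorem therefore does not say what a prescribed budget, such as $B$ or $2B$, can achieve. Non-additive utilities are studied there only by experiment.

We show that in a large market, $\gamma$ times the budget buys a fraction $\gamma/(\gamma+1)$ of the optimum in the worst case, and that diminishing returns do not lower this fraction. Throughout, worker profiles are independent and the utility has finite mean. Our contributions are as follows.

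\begin{enumerate}
\item[(a)] \textbf{Distribution-free PoA.} For every monotone, symmetric, lattice-submodular utility, a common pricing with random tie-breaking achieves
\[
\delta=\frac{\gamma}{\gamma+1+O(\sqrt{\ln(2k)/k})}
\]
with an absolute implied constant (Theorem~\ref{thm:main}). Roughly, $k$ is the number of the most expensive workers that the budget $\gamma B$ can pay. No bound on qualities, costs or their ratios is needed. The guarantee holds against the offline optimum, which dominates every personalized pricing.

\item[(b)] \textbf{Tightness.} The limit $\gamma/(\gamma+1)$ cannot be improved, even for additive utility. Neither can the order of the error term at $k=\lfloor\gamma\rfloor$ (Theorem~\ref{thm:tight}). Hence, in the setting of (a), the least budget factor that always secures a fraction $1-\eta$ is $\eta^{-1}+\Theta(\sqrt{\eta^{-1}\ln\eta^{-1}})$.

\item[(c)] \textbf{Linear bonus.} For additive utility, a capped linear bonus with no randomization achieves $\delta=(1-1/k)\gamma/(\gamma+1)$. Under the boundedness conditions used in the proof in~\cite{shin}, the same analysis gives a $(1-e^{-\Omega(n)},O(1))$-approximation (Theorem~\ref{thm:add}).

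\item[(d)] \textbf{Role of the assumptions.} Statement (a) fails if tie-breaking or symmetry is dropped, or if submodularity is weakened to subadditivity (Proposition~\ref{prop:need}).
\end{enumerate}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:results} states and discusses the results. The Appendix contains the proofs.

\subsection{Related Work}

\paragraph{Budget-feasible mechanisms.}
The value $1/2$, which our bound approaches at $\gamma=1$, is familiar from procurement auctions. Singer~\cite{singer} obtained it for submodular utilities that depend only on the number of hires. In large markets, Anari, Goel and Nikzad~\cite{anari} show that a single payment rate, computed from bids, gives $1/2$ for additive utility. They also give an optimal $1-1/e$ mechanism for that case, and a $1/2$ mechanism for submodular set functions. Rubinstein and Zhao~\cite{rz} average the ratio over a distribution of budgets, with the same budget for the mechanism and the benchmark.

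Anagnostides et al.~\cite{comp} obtain $1/2-o(1)$ in equilibrium for monotone submodular set functions in large markets, using an anonymous marginal-contribution rule. Their result needs neither a prior nor symmetry. In all these mechanisms, however, a worker's payment depends on the bids or the participation of others. In our model it is a function of her own quality, fixed before anyone arrives.

\paragraph{Posted prices and prophet inequalities.}
Balkanski and Hartline~\cite{bh} approximate the optimal Bayesian budget-feasible mechanism by posted prices, for additive and submodular utilities. Their prices are personalized unless the environment is symmetric. Like them and~\cite{shin}, we pass from an expected budget to a hard one by contention resolution~\cite{bansal,vcz}; Lemma~\ref{lem:post} adapts that argument.

For small markets we use the threshold proof of the prophet inequality~\cite{sc,kw}. Static prices for $k$ identical items lose a fraction $\Theta(\sqrt{\ln k/k})$, and the worst case is Poisson~\cite{hks,cdl,jmz}. Lemma~\ref{lem:poisson} borrows the split into payments and surplus, and the Poisson comparison, from this literature.

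\paragraph{Price discrimination in contracts.}
The cost of anonymous or equal payments has recently been studied for teams with hidden effort~\cite{anon,equal}. Feldman et al.~\cite{seq} study adaptive, personalized contracts for budgeted crowdsourcing. These papers concern the choice of effort. Here, as in~\cite{shin}, costs are private and a worker chooses only whether to participate.

\section{Model and Problem Formulation}\label{sec:model}

\subsection{System Model}

We use the model of~\cite{shin}. Worker $i\in\{1,\dots,n\}$ has a private quality $s_i$ and cost $c_i$. The profiles $(s_i,c_i)\in\R^2$ are independent, with known distributions $f_i$ that may differ across workers. For a set $A$ of workers, let $s_A\in\R^n$ have coordinates $s_i\one[i\in A]$. Hiring $A$ gives utility $u(s_A)$. The function $u:\R^n\to\R$ is Borel and nondecreasing, with $u(0)=0$ and $\E[u(s_1,\dots,s_n)]<\infty$.

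\paragraph{Personalized and common pricing.}
A personalized pricing assigns to worker $i$ a nondecreasing function $p_i:\R\to\R$ and pays her $p_i(s_i)$ if she is hired. A common pricing has $p_i=p$ for all $i$.

\paragraph{Worker behavior.}
Worker $i$ is \emph{willing} if $c_i<p_i(s_i)$ and unwilling if $c_i>p_i(s_i)$. Under a \emph{plain} pricing she is also willing in case of equality, as in~\cite{shin}. A common pricing \emph{with tie-breaking} includes a Borel function $\tau:\R\to[0,1]$. An indifferent worker is then willing with probability $\tau(s_i)$, using an independent coin. If each $c_i$ has an atomless conditional distribution given $s_i$, ties have probability zero and the two notions coincide.

Workers arrive in an order $\sigma$. Worker $i$ is discarded if the remaining budget is less than her largest possible payment, $\operatorname{ess\,sup}p_i(s_i)$. Otherwise she is hired and paid if she is willing. We write $U(B;p,\sigma)$ for the expected utility with budget $B>0$. In our positive results, $\sigma$ may depend on all the realized profiles and coins.

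\subsection{Problem Formulation}

Let $\OPP(B;\sigma)$ be the supremum of $U(B;p,\sigma)$ over personalized pricings. A hired worker is paid at least her cost, so $\OPP(B;\sigma)$ is at most the offline optimum
\[
\OPT(B)=\E\Big[\max\Big\{u(s_A):\sum_{i\in A}c_i\le B\Big\}\Big].
\]
For $\gamma\ge1$, a common pricing $p$ is \emph{$(\delta,\gamma)$-approximate} if $U(\gamma B;p,\sigma)\ge\delta\,\OPP(B;\sigma)$ for every $\sigma$. We seek the largest $\delta$ that can be guaranteed for each $\gamma$. Our positive results are proved against $\OPT$ and our negative results against $\OPP$, so both apply to either benchmark.

\section{Main Results}\label{sec:results}

\paragraph{Symmetric submodular utility.}
We call $u$ \emph{symmetric} if it is invariant under permutations of the coordinates. We call it \emph{submodular} if
\[
u(x\vee y)+u(x\wedge y)\le u(x)+u(y)\qquad\text{for all }x,y\in\R^n,
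\]
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. This lattice condition says that a worker adds less when the other hires are more numerous or better. It is stronger than submodularity of $A\mapsto u(s_A)$ for each fixed $s$.

The class contains the \emph{additive} utility $\sum_i x_i$ of~\cite{shin}. It also contains the sum of the $j$ best qualities, nondecreasing concave functions of total quality that vanish at zero, the $\ell_q$ norms, and the success probability $1-\prod_i(1-\min\{x_i,1\})$.

\paragraph{Market size.}
Our bounds depend on the distributions through one parameter only.

\begin{definition}
Given $B$ and $\gamma\ge1$, an integer $k\ge\lfloor\gamma\rfloor$ is a \emph{market size} if $\PP[\gamma B/k<c_i\le B]=0$ for every $i$.
\end{definition}

Every instance has market size $\lfloor\gamma\rfloor$. If all costs are at most $\bar c\in(0,B]$, then $\lfloor\gamma B/\bar c\rfloor$ is a market size.

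\subsection{Price of Agnosticism and Its Tightness}

\begin{theorem}[Price of Agnosticism]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $u$ be symmetric and submodular, let $\gamma\ge1$, and let $k$ be a market size. Then there is a common pricing $p$ with tie-breaking such that, for every $\sigma$,
\[
U(\gamma B;p,\sigma)\ \ge\ \frac{\gamma}{\gamma+1+C\sqrt{\ln(2k)/k}}\ \OPT(B).
\]
If each $c_i$ is atomless given $s_i$, the pricing can be taken plain.
\end{theorem}

For $k\ge4000$ the proof gives $C=23$. We have not optimized constants.

The analysis in~\cite{shin} uses a linear bonus, under which additive utility is proportional to the money spent. With diminishing returns, the budget must instead be divided among quality levels, and the schedule that does so must be nondecreasing. We choose the schedule to minimize a convex potential. Its main terms are the total surplus offered to the workers and roughly $\gamma$ times the amount by which the offline optimum's workers are underpaid. This is a form of isotonic regression~\cite{rwd}, and it plays the role of ironing~\cite{myerson}. The optimality conditions bound the expected payment. They also show that, above every quality level, the expected number of willing workers is at least about $\gamma$ times the expected number of optimal workers who are missed.

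A second difficulty is that the offline optimum sees all profiles, so the missed workers are correlated with the willing ones. We compare both groups with one deterministic vector of qualities. The willing workers dominate this vector with high probability, which avoids the constant-factor loss of a correlation-gap argument.

\begin{theorem}[Tightness]\label{thm:tight}
There are instances with additive utility and all qualities equal to $1$ for which the following hold, for every common pricing $p$ with tie-breaking and every $\sigma$.
\begin{enumerate}
\item[(a)] For each $\gamma\ge1$ and each integer $B\ge1$, an instance with market size $k=\lfloor\gamma B\rfloor$ has
\[
\frac{U(\gamma B;p,\sigma)}{\OPP(B;\sigma)}\le\frac{k}{k+B}\le\frac{\gamma}{\gamma+1}.
\]
\item[(b)] For each sufficiently large $\gamma$, an instance with market size $k=\lfloor\gamma\rfloor$ has
\[
\frac{U(\gamma B;p,\sigma)}{\OPP(B;\sigma)}\le\frac{\gamma}{\gamma+1+\frac15\sqrt{\ln k/k}}.
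\]
\end{enumerate}
\end{theorem}

Part (a) is the usual two-cost obstruction to a uniform price, adjusted to the larger budget. With Theorem~\ref{thm:main}, it identifies $\gamma/(\gamma+1)$ as the exact large-market guarantee. Part (b) gives the second-order term when nothing is assumed about market size.

\begin{corollary}\label{cor}
Let $\gamma^\star(\eta)$ be the infimum of those $\gamma$ for which every instance with symmetric submodular utility has a $(1-\eta,\gamma)$-approximate common pricing with tie-breaking. As $\eta\to0$,
\[
\gamma^\star(\eta)=\frac1\eta+\Theta\left(\sqrt{\frac1\eta\ln\frac1\eta}\right).
\]
\end{corollary}

\subsection{Additive Utility and Linear Bonus}

For additive utility, a simple schedule suffices. For fixed $\gamma$, it also converges faster than the bound of Theorem~\ref{thm:main}.

\begin{theorem}[Linear Bonus]\label{thm:add}
Let $u$ be additive, let $\gamma\ge1$, and let $k\ge2$ be an integer. For $\alpha>0$, consider the plain common pricing $p_\alpha(s)=\min\{\alpha s,\gamma B/k\}$, and put $D(\alpha)=\sum_i\E\big[s_i\one[c_i\le p_\alpha(s_i)]\big]$.
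\begin{enumerate}
\item[(a)] If $k$ is a market size, there is an $\alpha$ such that, for every $\sigma$,
\[
U(\gamma B;p_\alpha,\sigma)\ge\Big(1-\frac1k\Big)\frac{\gamma}{\gamma+1}\OPT(B).
\]
\item[(b)] If $D(\alpha)\ge\OPT(B)$ and $\alpha\,\OPT(B)\le\rho\gamma B$ for some $\rho\in(0,1)$, then, for every $\sigma$,
\[
U(\gamma B;p_\alpha,\sigma)\ge\big(1-\rho^{-1}(\rho e^{1-\rho})^k\big)\OPT(B).
\]
\end{enumerate}
\end{theorem}

Part (a) obtains an error of $1/k$ by averaging over slopes, instead of holding back budget against random fluctuations. The order $1/k$ is necessary for a bound that is uniform in $\gamma$. Indeed, Theorem~\ref{thm:tight}(a) with $B=k$ and $\gamma\uparrow1+1/k$ shows that $1-1/k$ cannot be replaced by any number above $1-1/(2k+2)$.

\paragraph{Comparison with the earlier bound.}
The proof in~\cite{shin} uses the critical slope $\alpha_B$ of a fractional knapsack relaxation, whose value $V^\star$ is at least $\OPT(B)$. The workers with $c_i\le\alpha_Bs_i$ have expected total quality at least $V^\star$, and the budget factor is $\mu_B=\alpha_BV^\star/B$. That proof takes $B=\Theta(n)$ and treats both $\mu_B$ and the payments $\alpha_Bs_i$ as bounded by constants. Under these conditions, fix any $\rho\in(0,1)$ and set $\gamma=\mu_B/\rho$. Some $k=\Theta(n)$ leaves the cap in $p_{\alpha_B}$ inactive. Since $\rho e^{1-\rho}<1$, part (b) gives a $(1-e^{-\Omega(n)},O(1))$-approximation.

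Some such boundedness is needed, beyond a bound on $s_i/c_i$. Take $n-1$ workers with profile $(1,1)$, one with profile $(1,n)$, and $B=2n-1$. Personalized pricing hires all $n$ workers, while a common pricing hires at most $\max\{n-1,2\gamma\}$. For fixed $\gamma$ and large $n$, the relative loss is at least $1/n$.

\subsection{Role of the Assumptions}

\begin{proposition}\label{prop:need}
Fix $\gamma\ge1$ and $\delta>0$. Each of the following occurs with deterministic profiles and arbitrarily large market size.
\begin{enumerate}
\item[(a)] The utility is symmetric and submodular, and no plain common pricing is $(\delta,\gamma)$-approximate.
\item[(b)] The utility is symmetric and subadditive, meaning $u(x\vee y)\le u(x)+u(y)$, and no common pricing with tie-breaking is $(\frac12+\delta,\gamma)$-approximate.
\item[(c)] The utility is submodular but not symmetric, and no common pricing with tie-breaking is $(\delta,\gamma)$-approximate.
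\end{enumerate}
\end{proposition}

\section{Conclusion}

For independent workers and symmetric submodular utility, common pricing with tie-breaking and budget factor $\gamma$ has worst-case ratio $\gamma/(\gamma+1)$ in large markets. Additive utility is already the worst case. Two questions remain.

\paragraph{Rate of convergence.}
The error term in Theorem~\ref{thm:main} is tight at $k=\lfloor\gamma\rfloor$. For fixed $\gamma$ and growing $k$, we do not know whether the additive rate $1/k$ extends to submodular utility.

\paragraph{Computation.}
The schedule in Theorem~\ref{thm:main} is built from the distribution of the offline optimum. We have not shown that it can be computed efficiently or learned from samples.

\appendix
\section{Proof of Main Results}

Let $e_i$ be the $i$th unit vector. Let $S$ denote the set of willing workers under the pricing at hand, whether or not they are discarded. A nonnegative submodular $u$ is subadditive. It also satisfies
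\begin{align}
u(y+te_i)-u(y)&\le u(x+te_i)-u(x)\quad\text{if }x\le y,\ x_i=y_i=0,\ t\ge0,\label{eq:dr}\\
u(x\vee z)-u(x)&\le\sum_i\big(u(x\vee z_ie_i)-u(x)\big).\label{eq:sum}
\end{align}
For \eqref{eq:dr}, apply submodularity to $x+te_i$ and $y$. For \eqref{eq:sum}, apply it to $x\vee z_1e_1\vee\dots\vee z_{i-1}e_{i-1}$ and $x\vee z_ie_i$, whose minimum is $x$, and sum over $i$.

\subsection{Proof of Theorems}

\paragraph{Proof of Theorem~\ref{thm:main}.}
We use three lemmas, proved in Section~\ref{sec:lemmas}.

\begin{lemma}[Price schedule]\label{lem:price}
Let $O$ be a set of workers determined by the profiles. Suppose that almost surely $c_i\le1$ for all $i\in O$, and that $\E\sum_{i\in O}c_i\le B$. For any $a,\lambda>0$, there is a common pricing $p\le1$ with tie-breaking that has the following properties, where
\[
M(t)=\E\,|\{i\in S:s_i>t\}|,\qquad m(t)=\E\,|\{i\in O\setminus S:s_i>t\}|.
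\]
\begin{enumerate}
\item[(i)] $\E\sum_{i\in S}p(s_i)\le a+\lambda B$.
\item[(ii)] $m(t)=0$ for all sufficiently large $t$.
\item[(iii)] $M(t)\ge a+\lambda m(t)$ for every $t\ge0$ with $m(t)>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Utility of the willing workers]\label{lem:util}
In Lemma~\ref{lem:price}, suppose that $a\ge2$. Let $0<\varepsilon\le1/2$, $\kappa=(1-\varepsilon)\lambda$ and $\beta=4\varepsilon^{-2}e^{-\varepsilon a/2}$. Then every symmetric submodular $u$ satisfies
\[
(1-\beta)\,\E[u(s_O)]\le(1+1/\kappa)\,\E[u(s_S)].
\]
\end{lemma}

\begin{lemma}[Hard budget]\label{lem:post}
Let $u$ be submodular, let $p\le1$ be a common pricing with tie-breaking, and let $X=\sum_{i\in S}p(s_i)$. Then $U(k;p,\sigma)\ge\PP[X\le k-1]\,\E[u(s_S)]$ for every $\sigma$.
\end{lemma}

\emph{A bound for low-cost workers.} Put $k_0=4000$. Let $k\ge k_0$ be any integer and set $\varepsilon=\sqrt{6\ln k/k}$, so that $\varepsilon\le1/8$. Let $O$ be any set determined by the profiles whose total cost is at most $B$ and whose members each cost at most $\gamma B/k$. We claim that some common pricing with tie-breaking satisfies
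\begin{equation}\label{eq:cheap}
\E[u(s_O)]\le(1+3k^{-2})\,\frac{\gamma+1+8\varepsilon}{\gamma}\,U(\gamma B;p,\sigma)\quad\text{for every }\sigma.
\end{equation}

Rescale money so that $\gamma B=k$. Apply Lemma~\ref{lem:price} with $a=\varepsilon k\ge2$ and $\lambda=(1-3\varepsilon)\gamma$. Then $X$ is a sum of independent $[0,1]$-valued variables with $\E X\le(1-2\varepsilon)k$. Bernstein's inequality gives
\[
\PP[X>k-1]\le\PP[X-\E X\ge\varepsilon k]\le\exp\Big(-\frac{\varepsilon^2k^2}{2(\E X+\varepsilon k/3)}\Big)\le e^{-\varepsilon^2k/2}=k^{-3}.
\]
In Lemma~\ref{lem:util} we have $\beta=4\varepsilon^{-2}k^{-3}\le k^{-2}$ and $\kappa\ge(1-4\varepsilon)\gamma\ge\gamma/(1+8\varepsilon)$. Since $(1-k^{-2})^{-2}\le1+3k^{-2}$, Lemmas~\ref{lem:util} and~\ref{lem:post} give \eqref{eq:cheap}.

\emph{Market size $k\ge k_0$.} Let $O$ be the offline optimal set, with ties resolved in a fixed way. Its members cost at most $B$, and hence almost surely at most $\gamma B/k$. So \eqref{eq:cheap} applies. Since $\gamma<k+1$,
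\[
3k^{-2}(\gamma+1+8\varepsilon)\le3(k+3)/k^2\le\varepsilon.
\]
Thus $U(\gamma B;p,\sigma)\ge\gamma\,\OPT(B)/(\gamma+1+9\varepsilon)$. As $9\sqrt6<23$, this is the required bound.

\emph{Market size $k<k_0$.} Now $\gamma<k_0$. It suffices to earn an absolute constant fraction of $\OPT(B)$ and then enlarge $C$. Split the offline optimal set into the set $O_1$ of members with cost at most $\gamma B/k_0$ and the remainder $O_2$. By \eqref{eq:cheap} with $k_0$ in place of $k$, some pricing earns at least $\E[u(s_{O_1})]/4$.

Put $v_i=u(s_ie_1)\one[c_i\le B]$ and $w=\frac12\E\max_iv_i$. Since $|O_2|\le k_0$, subadditivity gives $\E[u(s_{O_2})]\le2k_0w$. Consider the plain pricing $p(s)=B\,\one[u(se_1)>w]$. The willing workers with a positive price are exactly those with $v_i>w$, and the first of them to arrive is hired. The utility is therefore at least
\[
w\,\one[\max_iv_i>w]+\sum_i(v_i-w)^+\,\one[v_j\le w\text{ for all }j\ne i].
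\]
Let $q=\PP[\max_iv_i\le w]$. By independence, the expectation is at least
\[
(1-q)w+q\sum_i\E(v_i-w)^+\ge(1-q)w+q(2w-w)=w.
\]
So one of the two pricings earns at least $\OPT(B)/(4+2k_0)$ in every order.

Finally, if each $c_i$ is atomless given $s_i$, then $\PP[c_i=p(s_i)]=0$ and we may set $\tau\equiv1$. \qed

\paragraph{Proof of Theorem~\ref{thm:tight}.}
(a) Take $k=\lfloor\gamma B\rfloor$ workers of cost $0$ and $B$ workers of cost $1$. Offering each worker her cost hires all $k+B$ of them. A common pricing with $p(1)<1$ can hire only the $k$ free workers. One with $p(1)\ge1$ can pay at most $k$ workers.

(b) Let $B=1$, $d=\lceil\frac15\sqrt{k\ln k}\rceil$ and $\ell=k-d$. One worker has cost $1$. Each of the other $n-1$ workers has cost $0$ with probability $\ell/(n-1)$, and cost $2\gamma$ otherwise. Let $N$ be the number of free workers. Offering $1$ to the first worker and $0$ to the others earns $\E N+1=\ell+1$.

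A common pricing with $p(1)<1$ earns at most $\ell$. One with $p(1)\ge1$ earns at most $\E\min\{N+1,k\}$, because it cannot afford a worker of cost $2\gamma$. We show that this is also at most $\ell$.

Let $Z$ be Poisson with mean $\ell$. Since $\ell!\le e\sqrt\ell\,(\ell/e)^\ell$, for $j\ge1$ we have
\[
\PP[Z=\ell+j]=\PP[Z=\ell]\prod_{h=1}^j(1+h/\ell)^{-1}\ge\frac{e^{-j^2/\ell}}{e\sqrt\ell}.
\]
Summing over $2d<j\le3d$ gives
\[
\E(Z-k)^+\ge\frac{d^2e^{-9d^2/\ell}}{e\sqrt\ell}=k^{7/50+o(1)}.
\]
For large $k$ this is at least $2$, so $\E\min\{Z+1,k\}\le\ell+1-\E(Z-k)^+\le\ell-1$. As $n\to\infty$, $N$ converges in distribution to $Z$. Hence $\E\min\{N+1,k\}\le\ell$ for large $n$.

The ratio is thus at most $\ell/(\ell+1)=\gamma/(\gamma+\gamma/\ell)$. The claim follows from $\gamma/\ell\ge k/(k-d)\ge1+d/k$. \qed

\paragraph{Proof of Corollary~\ref{cor}.}
The inequality $\gamma/(\gamma+1+x)\ge1-\eta$ is equivalent to $\gamma\ge(\eta^{-1}-1)(1+x)$. Theorem~\ref{thm:main} with $k=\lfloor\gamma\rfloor$ therefore shows that $\gamma=\eta^{-1}+C'\sqrt{\eta^{-1}\ln\eta^{-1}}$ suffices for a large constant $C'$.

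Conversely, Theorem~\ref{thm:tight}(a) forces $\gamma\ge\eta^{-1}-1$. We may assume $\gamma\le2/\eta$. For small $\eta$, Theorem~\ref{thm:tight}(b) then forces $\gamma\ge(\eta^{-1}-1)(1+x)$ with $x=\Omega(\sqrt{\eta\ln\eta^{-1}})$. \qed

\paragraph{Proof of Theorem~\ref{thm:add}.}
Rescale money so that $\gamma B=k$. Put $L=k-1$ and $V=\OPT(B)$; we may assume $V>0$. Let $Z_z$ be Poisson with mean $z$, and let $H(z)=\E\min\{Z_z,L\}$.

\begin{lemma}[Poisson comparison]\label{lem:poisson}
For all $\alpha>0$ and all $\sigma$, we have $\alpha\,U(k;p_\alpha,\sigma)\ge H(\alpha D(\alpha))$.
\end{lemma}

\begin{lemma}\label{lem:int}
$H$ is an increasing bijection from $[0,\infty)$ onto $[0,L)$, and $\int_0^LH^{-1}(w)\,\frac{dw}{w}\le k$.
\end{lemma}

(a) Let $W=(1-\frac1k)\frac{\gamma}{\gamma+1}V$ and $A=L/W$, so that $AV=k+B$. Let $O$ be the offline optimal set. Its members cost at most $1$, so a member is unwilling only if $\alpha s_i<c_i$. Hence
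\[
V-D(\alpha)\le\E\sum_{i\in O}s_i\one[\alpha s_i<c_i].
\]
Integrate over $\alpha\in(0,A)$. Since $\int_0^\infty s_i\one[\alpha s_i<c_i]\,d\alpha\le c_i$, we obtain
\begin{equation}\label{eq:area}
\int_0^AD(\alpha)\,d\alpha\ge AV-B=k.
\end{equation}
Suppose that $H(\alpha D(\alpha))<\alpha W$ for all $\alpha\in(0,A)$. Then Lemma~\ref{lem:int} gives
\[
\int_0^AD(\alpha)\,d\alpha<\int_0^A\frac{H^{-1}(\alpha W)}{\alpha}\,d\alpha=\int_0^L\frac{H^{-1}(w)}{w}\,dw\le k,
\]
contradicting \eqref{eq:area}. So $H(\alpha D(\alpha))\ge\alpha W$ for some $\alpha>0$. By Lemma~\ref{lem:poisson}, this slope earns at least $W$ in every order.

(b) Let $z=\alpha V\le\rho k$. By Lemma~\ref{lem:poisson},
\[
\alpha\,U(k;p_\alpha,\sigma)\ge H(z)\ge\E\big[Z_z\one[Z_z\le L]\big]=z\,\PP[Z_z\le k-2].
\]
Markov's inequality gives $\PP[Z_z\ge k-1]\le\rho^{k-1}\E[\rho^{-Z_z}]\le\rho^{k-1}e^{(1-\rho)k}$. Dividing by $\alpha$ completes the proof. \qed

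\subsection{Proof of Lemmas}\label{sec:lemmas}

\paragraph{Proof of Lemma~\ref{lem:price}.}
Let $F$ be the restriction of $\sum_if_i$ to $\{c\le1\}$, and define the measure $G(\cdot)=\E\,|\{i\in O:(s_i,c_i)\in\cdot\}|$. Then $G\le F$ and $\int c\,dG\le B$. If $F$ has total mass less than $a$, take $p\equiv1$ and $\tau\equiv1$. Then $m\equiv0$ and all three properties hold.

Otherwise, let $\theta=\max\{t\ge0:F(s\ge t)\ge a\}$ and $b=a-F(s>\theta)$. The maximum exists because $t\mapsto F(s\ge t)$ is left-continuous and tends to $0$. Moreover, $0\le b\le F(s=\theta)$. For $s>\theta$, set $p(s)=\tau(s)=1$. This gives $m(t)=0$ for $t\ge\theta$, which is (ii). All integrals below are over $\{s\le\theta\}$.

\emph{The prices on $[0,\theta]$.} Let $\mathcal K$ be the convex cone of nondecreasing functions $q:[0,\theta]\to\R$, and define
\[
\Phi(q)=\int(q(s)-c)^+\,dF+\lambda\int(c-q(s))^+\,dG-b\,q(\theta).
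\]
Replacing $q$ by $\min\{q,1\}$ lowers the first term by at least $F(s=\theta)(q(\theta)-1)^+$. It leaves the second term unchanged and raises the third by $b(q(\theta)-1)^+$. So $\Phi$ has a minimizing sequence with values in $[0,1]$. By Helly's selection theorem, a subsequence converges at every point to some $p\in\mathcal K$ with $p\le1$. By dominated convergence, $p$ minimizes $\Phi$ on $\mathcal K$.

\emph{The ties.} For a Borel function $\tau:[0,\theta]\to[0,1]$ and a bounded Borel function $h$, put
\begin{align*}
\phi_\tau(s,c)&=\one[c<p(s)]+\tau(s)\one[c=p(s)],\\
\Lambda(\tau,h)&=\int h(s)\phi_\tau\,dF-\lambda\int h(s)(1-\phi_\tau)\,dG-b\,h(\theta).
\end{align*}
Fix $q\in\mathcal K$ and let $h=q-p$. At $t=0$, the right derivatives of $(p+th-c)^+$ and $(c-p-th)^+$ are
\[
h\one[c<p]+h^+\one[c=p]\qquad\text{and}\qquad-h\one[c>p]+(-h)^+\one[c=p].
\]
So the right derivative of $\Phi(p+th)$ at $0$ is $\Lambda(\one[h>0],h)$. It is nonnegative because $p$ is a minimizer. Thus $\max_\tau\Lambda(\tau,q-p)\ge0$ for every $q\in\mathcal K$.

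We now use the following case of Sion's theorem~\cite{sion}. Let $\mathcal T$ and $\mathcal K$ be convex subsets of topological vector spaces, with $\mathcal T$ compact. Then $\max_{\mathcal T}\inf_{\mathcal K}=\inf_{\mathcal K}\max_{\mathcal T}$ for any function that is affine and continuous in each variable separately.

Give $\mathcal K$ the supremum norm. Let $\mathcal T=\{\tau:0\le\tau\le1\}$ in $L^2$ of the $s$-marginal of $F$ on $[0,\theta]$. This set is convex and weakly compact. The map $(\tau,q)\mapsto\Lambda(\tau,q-p)$ is affine in each variable and continuous in $q$. Since $G\le F$, it is well defined and weakly continuous in $\tau$. We obtain a single $\tau$ such that
\begin{equation}\label{eq:foc}
\Lambda(\tau,q-p)\ge0\qquad\text{for all }q\in\mathcal K.
\end{equation}
Use a Borel representative of $\tau$ as the tie-breaking rule.

\emph{Properties (iii) and (i).} The coins are independent of the profiles, which determine $O$. Hence, for $t<\theta$,
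\[
m(t)=\int_{s>t}(1-\phi_\tau)\,dG,\qquad M(t)=a-b+\int_{s>t}\phi_\tau\,dF.
\]
Taking $q=p+\one_{(t,\theta]}$ in \eqref{eq:foc} gives $M(t)\ge a+\lambda m(t)$, which is (iii). Taking $q=0$ gives
\[
\int p\,\phi_\tau\,dF\le\lambda\int p\,(1-\phi_\tau)\,dG+b\,p(\theta)\le\lambda B+b,
\]
because $p(s)\le c$ wherever $\phi_\tau<1$. The workers with $s>\theta$ add $a-b$ to the expected payment, which proves (i). \qed

\paragraph{Proof of Lemma~\ref{lem:util}.}
We may assume $\beta<1$. Write $y=s_S$ and $z=s_{O\setminus S}$, so that $s_O\le y\vee z$.

\emph{A deterministic reference vector.} For $v\ge0$, let $Q(v)=\inf\{t\ge0:\kappa m(t)\le v\}$, which is finite by (ii). Since $m$ is nonincreasing and right-continuous, for $t\ge0$ we have
\begin{equation}\label{eq:quant}
Q(v)>t\iff\kappa m(t)>v.
\end{equation}
For $j\ge1$, put $r_j=Q(j-1)$ and $N_j=|\{i:y_i\ge r_j\}|$. Suppose $r_j>0$. Every $t\in[0,r_j)$ has $m(t)>(j-1)/\kappa\ge0$. Applying (iii) and letting $t\uparrow r_j$ gives
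\begin{equation}\label{eq:mean}
\E N_j\ge a+\frac{j-1}{1-\varepsilon}.
\end{equation}
Since $N_j\le n$ and $a\ge2$, it follows that $r_j=0$ for $j\ge n$. Let $r=(r_1,\dots,r_n)$ and $g(t)=u(r+te_n)-u(r)$. The function $g$ is nondecreasing, with $g(0)=0$.

By \eqref{eq:dr} and symmetry, for $j<n$,
\[
g(r_j)\le u(r_1,\dots,r_j,0,\dots,0)-u(r_1,\dots,r_{j-1},0,\dots,0).
\]
Hence $\sum_jg(r_j)\le u(r)$. By \eqref{eq:quant}, the set $\{v\ge0:Q(v)>t\}$ has length $\kappa m(t)=\kappa\sum_i\PP[z_i>t]$ for each $t\ge0$. Since $Q$ is nonincreasing, we get
\begin{equation}\label{eq:miss}
\kappa\,\E\sum_ig(z_i)=\int_0^\infty g(Q(v))\,dv\le\sum_{j\ge1}g(r_j)\le u(r).
\end{equation}

\emph{The willing workers usually dominate $r$.} Let $\mathcal E$ be the event that $N_j\ge j$ for every $j$ with $r_j>0$. Each such $N_j$ is a sum of independent indicators. Using $1-e^{-\varepsilon}\ge\varepsilon-\varepsilon^2/2$ and \eqref{eq:mean},
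\begin{align*}
\PP[N_j\le j-1]\le e^{\varepsilon(j-1)}\E e^{-\varepsilon N_j}
&\le\exp\big(\varepsilon(j-1)-(\varepsilon-\varepsilon^2/2)\E N_j\big)\\
&\le\exp\big(-\varepsilon a/2-\varepsilon^2(j-1)/2\big).
\end{align*}
Summing over $j$ gives $\PP[\mathcal E^c]\le e^{-\varepsilon a/2}/(1-e^{-\varepsilon^2/2})\le\beta$. On $\mathcal E$, the $j$th largest coordinate of $y$ is at least $r_j$ for every $j$. So some permutation $r'$ of $r$ satisfies $r'\le y$. In particular,
\begin{equation}\label{eq:ref}
(1-\beta)\,u(r)\le\E[u(y)].
\end{equation}

\emph{A pointwise bound.} On $\mathcal E$, every $i$ with $z_i>0$ has $y_i=r'_i=0$. Then \eqref{eq:sum}, \eqref{eq:dr} and symmetry give
\[
u(y\vee z)\le u(y)+\sum_ig(z_i).
\]
Outside $\mathcal E$, we use $u(r\vee z_ie_i)\le u(r+z_ie_n)$. This is immediate if $z_i\le r_i$ or $i=n$. Otherwise it follows by swapping coordinates $i$ and $n$ on the right. Subadditivity and \eqref{eq:sum} now give
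\[
u(y\vee z)\le u(y)+u(r\vee z)\le u(y)+u(r)+\sum_ig(z_i).
\]
Take expectations over the two cases and apply \eqref{eq:miss}:
\[
\E[u(s_O)]\le\E[u(y)]+(\beta+1/\kappa)\,u(r).
\]
Multiplying by $1-\beta$ and using \eqref{eq:ref} proves the lemma. \qed

\paragraph{Proof of Lemma~\ref{lem:post}.}
Let $X_i=p(s_i)\one[i\in S]$ and $I_i=\one[X-X_i\le k-1]$. If $I_i=1$, then worker $i$ is not discarded, whatever the order. Put
\[
\Delta_i=u(s_{S\cap\{1,\dots,i\}})-u(s_{S\cap\{1,\dots,i-1\}}).
\]
Adding the workers of $\{i\in S:I_i=1\}$ in index order and using \eqref{eq:dr} shows that the realized utility is at least $\sum_iI_i\Delta_i$.

Let $\xi_j=s_j$ if $j\in S$, and $\xi_j=-1$ otherwise. These variables are independent. For fixed $\xi_i$, both $I_i$ and $\Delta_i$ are bounded nonincreasing functions of $(\xi_j)_{j\ne i}$. For $I_i$ this holds because $p$ is nonnegative and nondecreasing, and for $\Delta_i$ it follows from \eqref{eq:dr}.

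Harris's inequality~\cite{harris} states that bounded nonincreasing functions of independent real variables have nonnegative covariance. Since $I_i$ does not depend on $\xi_i$, it gives
\[
\E[I_i\Delta_i]\ge\E[I_i]\,\E[\Delta_i]\ge\PP[X\le k-1]\,\E[\Delta_i].
\]
Sum over $i$ and use $\sum_i\Delta_i=u(s_S)$. \qed

\paragraph{Proof of Lemma~\ref{lem:poisson}.}
Define $X_i$, $X$ and $I_i$ as above for $p=p_\alpha$. Let $R_i=\alpha s_i\one[i\in S]-X_i\ge0$ and $R=\sum_i\E R_i$, so that $\E X+R=\alpha D(\alpha)$.

If nobody is discarded, the total payment is $X$. Otherwise it exceeds $L$. So $\alpha$ times the realized utility is at least $\min\{X,L\}+\sum_iR_iI_i$. Since $R_i$ and $I_i$ are independent,
\[
\alpha\,U(k;p_\alpha,\sigma)\ge\E\min\{X,L\}+R\,\PP[X\le L]\ge\E\min\{X+Z_R,L\},
\]
where $Z_R$ is independent of everything else. The last step uses $\min\{X+Z_R,L\}\le\min\{X,L\}+Z_R\one[X\le L]$.

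Let $\psi$ be a bounded concave function on $[0,\infty)$, and let $\bar\psi$ be the affine function that agrees with it at $0$ and $1$. Then $\psi\ge\bar\psi$ on $[0,1]$, and $\psi\le\bar\psi$ on the nonnegative integers. Since $X_i\in[0,1]$,
\[
\E\psi(X_i)\ge\bar\psi(\E X_i)\ge\E\psi(Z_{\E X_i}).
\]
We may therefore replace the $X_i$, one at a time, by independent Poisson variables with the same means, without increasing $\E\min\{X+Z_R,L\}$. The resulting sum is Poisson with mean $\alpha D(\alpha)$. \qed

\paragraph{Proof of Lemma~\ref{lem:int}.}
We have $H(0)=0$, $H(z)\to L$ as $z\to\infty$, and $H'(z)=\PP[Z_z\le L-1]>0$. Moreover,
\[
zH'(z)=\E\big[\min\{Z_z,L\}\,\one[Z_z\le L]\big]\le H(z)\,\PP[Z_z\le L],
\]
because a nondecreasing and a nonincreasing function of one variable have nonpositive covariance. Substituting $w=H(z)$ gives
\[
\int_0^L\frac{H^{-1}(w)}{w}\,dw=\int_0^\infty\frac{zH'(z)}{H(z)}\,dz\le\sum_{j=0}^L\int_0^\infty\frac{e^{-z}z^j}{j!}\,dz=L+1.
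\]
Since $L+1=k$, the lemma follows. \qed

\subsection{Proof of the Proposition}

\paragraph{Proof of Proposition~\ref{prop:need}.}
(a) Choose integers $J>2/\delta$, $K\ge\gamma J+1$ and $h\ge1$. For $j=1,\dots,J$, put $h_j=hK^{J-j}$ and take $Kh_j$ workers with profile $(j,K^j)$. Let $B=JhK^J$, so that $\lfloor\gamma Jh\rfloor$ is a market size. Define
\[
u(x)=\sum_{j=1}^J\min\Big\{1,\frac{|\{i:x_i\ge j\}|}{h_j}\Big\}.
\]
Each term is a concave function of the size of a level set. Level sets turn $\vee$ and $\wedge$ into union and intersection, so $u$ is submodular. It is clearly symmetric. Personalized pricing can hire $h_j$ workers of each quality $j$ at cost, and so earns $J$.

Let the workers arrive in increasing order of quality. Given a plain common pricing, let $j$ be the lowest quality with $p(j)\ge K^j$; if there is none, the utility is $0$. At most $\gamma B/K^j=\gamma Jh_j<Kh_j$ workers of quality $j$ can be paid, so one of them is discarded. Since $p$ is nondecreasing, all later workers are discarded too. The utility is at most
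\[
1+\sum_{l<j}\frac{\gamma Jh_j}{h_l}\le1+\frac{\gamma J}{K-1}\le2<\delta J.
\]

(b) Use the workers of Theorem~\ref{thm:tight}(a), with the symmetric subadditive utility $u(x)=\one[x\ne0]+\one[x_i>0\text{ for all }i]$. Personalized pricing hires everyone and earns $2$. A common pricing never hires everyone and earns at most $1$.

(c) Take an integer $B\ge1$ and $n>\max\{B,\gamma B/\delta\}$ workers with profile $(1,1)$, arriving in index order. Let $u(x)=\sum_{i>n-B}x_i$. Personalized pricing earns $B$. Under a common pricing, the workers are willing independently with the same probability, so the probability of being hired is nonincreasing in $i$. At most $\gamma B$ workers are hired. The last $B$ workers therefore contribute at most $(B/n)\gamma B<\delta B$ in expectation. \qed

\end{document}
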